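# Finite-Dimensional Norm and Quantum Models Cannot Uniformly Approximate All Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) describe stochastic processes by linear algebra, but nothing in their form keeps probabilities nonnegative. Norm observable operator models (NOOMs), and the more general hidden quantum Markov models, secure nonnegativity by computing sums of squares. It is known that some OOMs have no exact finite-dimensional model of this kind. This leaves the possibility that every OOM can be approximated, with a small relative error per symbol on all sequences, by a large enough one.

We show that this is not so. We construct a stationary, one-dependent process over a finite alphabet, with a rational OOM of dimension 27, such that every finite-dimensional hidden quantum Markov model is wrong by a factor exceeding $1.6^n$ on some sequence of length $n$, for infinitely many $n$. The base 1.6 does not depend on the dimension of the model. The bound concerns worst-case sequences, and it has no analogue for the Kullback–Leibler rate.

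The proof extracts a group representation from any approximating model and then applies Margulis superrigidity. The same method gives, for every $n\ge2$, a process of OOM dimension $n+1$ that has an exact quantum model of dimension $2^{\lfloor n/2\rfloor}$, while every smaller quantum model has worst-case error above 0.44 nats per symbol.

## 1 Introduction and Overview

Observable operator models (OOMs) (Jaeger, 2000) extend hidden Markov models (HMMs) by admitting matrix entries of either sign. They gain expressiveness and constructive learning algorithms. The cost is the *negative probability problem*: a candidate OOM may assign negative values to some rare sequences, and no algorithm can decide whether it does (Wiewiora, 2008).

Zhao and Jaeger (2010) introduced norm observable operator models (NOOMs), whose probabilities are squared norms, in the hope that this repair would lose no expressiveness. As far as exact representation is concerned, that hope has failed twice. Srinivasan et al. (2020) showed that NOOMs miss some HMMs. Hidden quantum Markov models (HQMMs) allow several operators per symbol and contain both classes (Adhikary et al., 2020), but Fanizza et al. (2022) found OOMs that have no finite-dimensional HQMM either.

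An exact separation matters little if the missing processes are limits of representable ones. On typical sequences they are, since even HMMs approximate a stationary process arbitrarily well in Kullback–Leibler rate. The difficulty with OOMs, however, lies in the rare sequences, whose small probabilities arise from cancellation. We therefore ask:

*Given an OOM and $\varepsilon>0$, is there a finite-dimensional NOOM or HQMM that gives every sufficiently long sequence its correct probability up to a factor $e^{\varepsilon n}$, where $n$ is the length?*

Any model whose next-symbol predictions are always right up to a factor $e^{\varepsilon}$ would meet this requirement. Our answer is negative. Writing $d(P,Q)$ for the worst-case error per symbol of a model $Q$ of a process $P$, we prove the following.

- **A gap independent of the dimension** (Theorem 2). There is a stationary one-dependent process $P$, with a rational 27-dimensional OOM, such that $d(P,Q)\ge\log\frac{1+\sqrt5}{2}$ for every finite-dimensional HMM, NOOM or HQMM $Q$.

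- **An exponential cost that survives approximation** (Theorem 3). For each $n\ge2$ there is a process with an $(n+1)$-dimensional OOM for which $d(P,Q)\le0.44$ requires quantum dimension at least $2^{\lfloor n/2\rfloor}$, even if finite classical memory is free. A complex NOOM of that dimension, started in a mixed state, is exact.

Both results come from one inequality (Theorem 1) about processes whose observable operators generate, up to scale, a strongly irreducible group. In such a process a long sequence can be undone by another one. A sum-of-squares model can follow this cancellation only if it contains a projective representation of a finite-index subgroup that stretches vectors at about half the rate of the OOM. For suitable arithmetic groups, superrigidity lists all representations, and we can check whether the required one exists.

The closest earlier work is that of Monràs and Winter (2016) and Fanizza et al. (2022). Heller (1965) characterized HMMs by the existence of an invariant polyhedral cone. Monràs and Winter showed that an exact HQMM requires an invariant cone that is semidefinite representable, and Fanizza et al. constructed processes whose only invariant closed cone is not even semialgebraic. That argument gives no lower bound on the approximation error that is uniform in the dimension. Nor does it apply to the process of Theorem 2, which has an invariant cone defined by a single linear matrix inequality. In particular, the cone condition is not sufficient.

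Related separations for finite tensors were obtained by De las Cuevas et al. (2013, 2016) and Glasser et al. (2019), and for positive semidefinite rank by Lee et al. (2015). For a general process, Riechers and Elliott (2025) bound the quantum dimension from below by the square root of the OOM dimension. Our error measure is an asymptotic form of the projective distance of Trejo-Valencia and Ugalde (2015). The algebra in Subsection 3.2 adapts the Clifford theory of strongly graded rings (Dade, 1980). The principle that a machine which respects cancellation contains a homomorphism has a classical precedent in streaming algorithms (Li et al., 2014).

Section 2 defines the models, the error measure and the processes that we use. Section 3 proves the general inequality. Sections 4 and 5 give the two applications, and Section 6 lists open problems. The appendices contain the quoted facts on arithmetic groups and a short computation with the root system $E_6$.

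## 2 A Review of the Model Classes

Let $O$ be a finite alphabet and $O^*$ the set of words over it. We write a sequence of observations with its *most recent symbol on the left*. A family of matrices $(\tau_a)_{a\in O}$ then extends to words by $\tau_{xy}=\tau_x\tau_y$, with the identity assigned to the empty word. The length of $x$ is $|x|$.

Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. These constants may depend on the models and on other fixed data, but never on the varying word or on the exponent $n$ in Section 3.

### 2.1 OOMs and quadratic models

An $m$-dimensional *OOM* of a process $P$ consists of real $m\times m$ matrices $\tau_a$, a vector $e$ and a linear functional $\sigma$ such that $P(x)=\sigma\tau_xe$ for all $x\in O^*$. The competing models are all covered by one definition.

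**Definition 1** *A* quadratic model *over $O$ consists of a finite alphabet $C$, a map $C\to O$, complex $D\times D$ matrices $(T_c)_{c\in C}$, and two boundary matrices $A$ and $B$ of compatible sizes. We write $z\mapsto x$ if the word $z\in C^*$ is mapped symbol by symbol to $x\in O^*$. The model computes*
$$Q(x)=\sum_{z\mapsto x}\|AT_zB\|^2 .$$
*Its* dimension *is the finite number $D$, and its* width *is $\max_c\operatorname{rank}T_c\le D$.*

We do not require $Q$ to be normalized. Table 1 lists the familiar special cases.

Table 1: Model classes contained in Definition 1.

| class | operators | boundary matrices |
|---|---|---|
| HMM | one $T_c=\sqrt p\,e_je_i^{\mathsf T}$ for each labelled transition $i\to j$ of probability $p$ | $A=I$; $BB^*$ diagonal of trace 1 |
| quadratic OOM, uniform Born machine | $C=O$ | $A$ a row; $B$ a column |
| NOOM | $C=O$ and $\sum_cT_c^*T_c=I$ | $A=I$; $B$ a unit vector |
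| HQMM | $\sum_cT_c^*T_c=I$ | $A=I$; $BB^*$ of trace 1 |

A NOOM *started in a mixed state* is an HQMM with $C=O$. A machine that combines a $k$-dimensional quantum register with any finite classical memory has a model of width at most $k$. Lower bounds on the width are therefore stronger than lower bounds on the dimension.

### 2.2 Uniform approximation

For a process $P$ that gives every word positive probability, put
$$d(P,Q)=\limsup_{n\to\infty}\ \frac1n\max_{|x|=n}\left|\log\frac{Q(x)}{P(x)}\right| ,\tag{1}$$
with $|\log0|=\infty$. Errors by constant or subexponential factors do not contribute to $d$. Write $P(a\mid x)=P(ax)/P(x)$. If $Q$ is also a strictly positive process, and $Q(a\mid x)/P(a\mid x)\in[\theta^{-1},\theta]$ for all but finitely many pairs $(a,x)$, then the chain rule gives $d(P,Q)\le\log\theta$.

### 2.3 Group processes

Let $m\ge2$. We call a group $\Lambda\subset\mathrm{GL}_m(\mathbb R)$ *strongly irreducible* if each of its finite-index subgroups spans the space of all $m\times m$ matrices. Such a group is infinite.

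Suppose that $\Lambda$ is generated by a finite set $O=O^{-1}$, which we use as the alphabet. We write $[x]\in\Lambda$ for the product of the symbols of $x$. For $v\in\Lambda$, the least length of a word $x$ with $[x]=v$ is denoted by $|v|$.

**Definition 2** *A process $P$ over $O$ is a* group process *for a strongly irreducible group $\Lambda$ if, for some $\lambda>0$,*
$$P(x)\asymp\lambda^{-|x|}\,\|[x]\|,\qquad(x\in O^*).\tag{2}$$

The following lemma supplies our examples. Recall that a stationary process is *one-dependent* if its past and its future are independent whenever one symbol between them is left out.

**Lemma 1** *Let a finitely generated, strongly irreducible group $\Lambda$ preserve a closed, pointed convex cone $\Omega\subset\mathbb R^m$. Let $e$ be an interior point of $\Omega$, and let $\sigma$ be a linear functional that is positive on $\Omega\setminus\{0\}$, with $\sigma e=1$. Suppose that the average of some finite subgroup $F\subset\Lambda$ is the rank-one matrix $e\sigma$.*

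*Choose a finite generating set $O=O^{-1}$ with $FOF=O$, and put $\lambda=\sum_{a\in O}\sigma ae$ and $\tau_a=a/\lambda$. Then $P(x)=\sigma\tau_xe$ is a stationary, one-dependent group process for $\Lambda$.*

Proof: Let $g$ be a matrix with $g\Omega\subset\Omega$ and $\sigma ge=0$. Then $ge=0$, so $\pm g\xi=g(e\pm\xi)\in\Omega$ for all small $\xi$, and hence $g=0$. By compactness, $\sigma ge\asymp\|g\|$ on the set of matrices that map $\Omega$ into itself. This proves (2).

The matrix $\sum_aa$ is unchanged by multiplication with elements of $F$ on either side. Averaging over $F$ gives $\sum_aa=e\sigma\left(\sum_aa\right)e\sigma=\lambda e\sigma$. Therefore $\sum_aP(xay)=P(x)P(y)$ for all words $x,y$. Taking $x$ or $y$ empty shows that $P$ is a stationary process, and the general case is one-dependence. □

Any prescribed element of $\Lambda$ can be included in such a set $O$.

## 3 From Quadratic Models to Group Representations

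The *spread* of an invertible matrix $g$ is
$$\operatorname{sp}(g)=\lim_{n\to\infty}\frac1n\log\left(\|g^n\|\,\|g^{-n}\|\right).$$
It is the logarithm of the ratio between the largest and the smallest modulus of an eigenvalue. It does not change when $g$ is rescaled, so it is also defined on $\mathrm{PGL}_r(\mathbb C)$.

If $\rho:\Lambda_0\to\mathrm{PGL}_r(\mathbb C)$ is a homomorphism on a finite-index subgroup of $\Lambda$, and $v\in\Lambda$, we put $\operatorname{sp}_\rho(v)=\operatorname{sp}(\rho(v^k))/k$. Here $k\ge1$ is any integer with $v^k\in\Lambda_0$, and the value does not depend on its choice.

**Theorem 1** *Let $P$ be a group process for $\Lambda$, and let $Q$ be computed by a quadratic model with $d(P,Q)<\infty$. For each $v\in\Lambda$ there are a finite-index subgroup $\Lambda_0\subset\Lambda$ and a homomorphism $\rho:\Lambda_0\to\mathrm{PGL}_r(\mathbb C)$, with $r$ at most the width of the model, such that*
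$$\left|\,2\operatorname{sp}_\rho(v)-\operatorname{sp}(v)\,\right|\ \le\ 8\,|v|\;d(P,Q).\tag{3}$$

The operators of the model may be singular and reducible, and they need not satisfy any relation of $\Lambda$. The proof has three steps:

1. We express the approximation hypothesis through the norms of the operators alone (Subsection 3.1).
2. We find a word $w$ such that, between two copies of $w$, the operators split into a group representation and an unconstrained second factor (Subsection 3.2).
3. We compare the probabilities of three kinds of words in order to eliminate the second factor (Subsection 3.3).

### 3.1 Removing the boundary matrices

Restrict the model to the span of the columns of all $T_zB$. Then divide out the subspace of vectors annihilated by all $AT_z$. Neither operation changes $Q$ or increases the width. Call the resulting space $V$ and give it an inner product. The columns of the matrices $T_zB$ now span $V$, and the rows of the matrices $AT_z$ span its dual. Hence there is a finite set $Z\subset C^*$ such that
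$$\|X\|^2\lesssim\sum_{z',z''\in Z}\|AT_{z'}XT_{z''}B\|^2,\qquad(X\in\operatorname{End}V).$$

Multiply every $T_c$ by $\sqrt\lambda$, keeping the name $Q$ for the original function, and define
$$N(x)=\sum_{z\mapsto x}\|T_z\|^2 .$$
Then $\lambda^{|x|}Q(x)\lesssim N(x)\lesssim\lambda^{|x|}\sum_{y',y''}Q(y'xy'')$, where $y'$ and $y''$ run over a fixed finite set. Fix $\varepsilon>d(P,Q)$. From (1) and (2) we obtain
$$N(x)\lesssim e^{\varepsilon|x|}\,\|[x]\|\quad\text{for all }x,\tag{4}$$
$$N(x)\gtrsim e^{-\varepsilon|x|}\,\|[x]\|\quad\text{for all sufficiently long }x.\tag{5}$$

### 3.2 The smallest loop

Put $[z]=[x]$ when $z\mapsto x$. For $s\in\Lambda$ let
$$\mathcal K_s=\operatorname{span}\{T_z:[z]=s\}\subset\operatorname{End}V .$$
The product of two spaces of operators will always mean the span of the products of their elements. Thus $\mathcal K_s\mathcal K_t\subset\mathcal K_{st}$. Since $I\in\mathcal K_1$, we also have $\mathcal K_1\mathcal K_s=\mathcal K_s\mathcal K_1=\mathcal K_s$.

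A *loop* is a space of the form $\mathcal K_{s_1}\cdots\mathcal K_{s_k}$ with $k\ge1$ and $s_1\cdots s_k=1$. Every loop is a two-sided ideal of the algebra $\mathcal K_1$. Choose a loop $\mathcal J=\mathcal K_{s_1}\cdots\mathcal K_{s_k}$ of least dimension. Any loop contained in $\mathcal J$ equals $\mathcal J$, and in particular $\mathcal J^2=\mathcal J$.

Define $\mathcal J_s=\mathcal J\mathcal K_s\mathcal J\subset\mathcal K_s$. Then
$$\mathcal J_1=\mathcal J,\qquad\mathcal J_s\mathcal J_t\subset\mathcal J_{st},\qquad\mathcal J_s\mathcal J_{s^{-1}}=\mathcal J .\tag{6}$$
The last equality holds because its left side is a loop contained in $\mathcal J$.

Choose words $x_i\in O^*$ with $[x_i]=s_i$, and let $w=x_1\cdots x_k$. Then $[w]=1$, and $T_z\in\mathcal J$ whenever $z\mapsto w$. Consequently
$$z\mapsto wxw\quad\Longrightarrow\quad T_z\in\mathcal J_{[x]} .\tag{7}$$

**Lemma 2** *There are a finite-index subgroup $\Lambda_0\subset\Lambda$ and a chain of subspaces from $0$ to $V$, invariant under the algebra $\mathcal B_0=\sum_{s\in\Lambda_0}\mathcal J_s$, with the following property. Each successive quotient either is annihilated by $\mathcal B_0$, or has the form $V_j\otimes W_j$, where for every $s\in\Lambda_0$ the space $\mathcal J_s$ induces exactly*
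$$\rho_j(s)\otimes\operatorname{End}W_j .\tag{8}$$
*Here $\rho_j$ is an irreducible projective representation of $\Lambda_0$ on $V_j$, and $\dim V_j$ is at most the width of the model.*

Proof: Take a maximal chain of subspaces invariant under the algebra $\mathcal B=\sum_{s\in\Lambda}\mathcal J_s$. Let $U$ be a successive quotient with $\mathcal BU\ne0$. Then $\mathcal BU=U$, and $\mathcal B=\mathcal J\mathcal B$ gives $\mathcal JU=U$. In the next three paragraphs, $\mathcal J$ and $\mathcal J_s$ denote the induced spaces of operators on $U$. They still satisfy (6).

*The algebra $\mathcal J$ is semisimple.* Let $\mathcal N$ be its largest nilpotent ideal. By (6), $\mathcal J_s\mathcal N\mathcal J_{s^{-1}}$ is an ideal of $\mathcal J$ whose $k$-th power lies in $\mathcal J_s\mathcal N^k\mathcal J_{s^{-1}}$. It is therefore nilpotent and contained in $\mathcal N$. It follows that
$$\mathcal J_s\mathcal NU=\mathcal J_s\mathcal N\mathcal J_{s^{-1}}\mathcal J_sU\subset\mathcal NU .$$
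So $\mathcal NU$ is invariant under $\mathcal B$. It is a proper subspace because $\mathcal N$ is nilpotent, and hence it is zero. Thus $\mathcal N=0$. The unit of the semisimple algebra $\mathcal J$ acts as the identity, because $\mathcal JU=U$. Wedderburn's theorem now gives
$$U=\bigoplus_jV_j\otimes W_j,\qquad\mathcal J=\bigoplus_jI\otimes\operatorname{End}W_j .$$

*The blocks of $\mathcal J_s$.* The space $\mathcal J_s$ is closed under multiplication by $\mathcal J$ on both sides. Multiplying by matrix units shows that
$$\mathcal J_s=\bigoplus_{i,j}\mathcal R^s_{ij}\otimes\operatorname{Hom}(W_j,W_i)$$
for certain subspaces $\mathcal R^s_{ij}\subset\operatorname{Hom}(V_j,V_i)$. By (6) we have $\mathcal R^s_{ij}\mathcal R^t_{jk}\subset\mathcal R^{st}_{ik}$. Moreover $\mathcal R^1_{jj}=\mathbb CI$, and $\mathcal R^1_{ij}=0$ for $i\ne j$.

*Each block column contains one line.* Fix $s$ and $j$. Since $\mathcal J_{s^{-1}}\mathcal J_s=\mathcal J$, there are an index $i$ and maps $R\in\mathcal R^s_{ij}$ and $R'\in\mathcal R^{s^{-1}}_{ji}$ with $R'R=I$. The nonzero idempotent $RR'$ lies in $\mathbb CI$, so $R'=R^{-1}$. If $R''\in\mathcal R^s_{kj}$, then $R''R^{-1}\in\mathcal R^1_{ki}$. Hence $\mathcal R^s_{kj}=0$ for $k\ne i$, and $\mathcal R^s_{ij}=\mathbb CR$. Products of invertible maps are nonzero, so the rule $s\cdot j=i$ defines an action of $\Lambda$ on the finite set of indices.

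Let $\Lambda_0$ consist of the elements that fix every index, in every quotient $U$. For $s\in\Lambda_0$ the lines $\mathcal R^s_{jj}$ define projective representations $\rho_j$ that satisfy (8). Refine the chain, first by the summands $V_j\otimes W_j$ and then by composition series of the $\rho_j$. After renumbering, every $\rho_j$ is irreducible and (8) still holds.

Finally, choose $s\ne1$ in $\Lambda_0$, which is possible because $\Lambda$ is infinite. The original space $\mathcal J_s\subset\operatorname{End}V$ is spanned by operators $T_z$ with $z$ nonempty. One of them induces a nonzero operator of the form (8), which has rank at least $\dim V_j$. The rank of $T_z$ is at most the width, and rank does not increase on passing to a subquotient. □

For $X\in\mathcal B_0$ we write $X^{(j)}$ for the operator induced on $V_j\otimes W_j$. The map $X\mapsto X^{(j)}$ is an algebra homomorphism. After fixing inner products on $V_j$ and $W_j$, we have $\|X^{(j)}\|\lesssim\|X\|$. None of these objects depends on $\varepsilon$.

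### 3.3 Three test words

We will use the identity
$$\sum_f\|MfM'\|^2=\|M\|^2\|M'\|^2,\tag{9}$$
in which $f$ runs over the matrix units. It remains true up to constant factors if $f$ runs over any other fixed finite spanning set.

By strong irreducibility and Burnside's theorem, there is a finite set $Y\subset\Lambda_0$ containing $1$ that spans the $m\times m$ matrices and whose image under each $\rho_j$ spans $\operatorname{End}V_j$. We fix a representative matrix $\rho_j(u)$ for each $u\in Y$.

Let $n$ range over the positive integers with $v^n\in\Lambda_0$. Choose words $x_+$ and $x_-$ of length $|v|$ that represent $v$ and $v^{-1}$, and put
$$p=w\,x_+^{\,n}\,w,\qquad q=w\,x_-^{\,n}\,w,\qquad E=e^{\varepsilon n|v|}.$$
Let $R_j$ be a matrix representing $\rho_j(v^n)$. By (7) and (8),
$$T_z^{(j)}=R_j\otimes M_{z,j}\quad(z\mapsto p),\qquad T_{z'}^{(j)}=R_j^{-1}\otimes M'_{z',j}\quad(z'\mapsto q)$$
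for some matrices $M_{z,j}$ and $M'_{z',j}$. Define
$$b_j=\sum_{z\mapsto p}\|M_{z,j}\|^2\cdot\sum_{z'\mapsto q}\|M'_{z',j}\|^2,\qquad\kappa_j=\|R_j\|\,\|R_j^{-1}\|,\qquad\kappa=\|v^n\|\,\|v^{-n}\| .$$
All three quantities depend on $n$. Our aim is to eliminate $b_j$.

**Words in which $p$ and $q$ cancel, and words in which they do not.** Let $u\in Y$, and let $f$ be a matrix unit on $W_j$. By (8) there is an $X\in\mathcal J_u$, independent of $n$, with $X^{(j)}=\rho_j(u)\otimes f$. Since $\mathcal J_u\subset\mathcal K_u$, this $X$ is a fixed linear combination of operators $T_\zeta$ with $[\zeta]=u$. By the Cauchy–Schwarz inequality and (4),
$$\sum_{z\mapsto p}\ \sum_{z'\mapsto q}\|T_zXT_{z'}\|^2\lesssim\sum_yN(pyq)\lesssim E^2\,\|v^nuv^{-n}\| ,$$
where $y$ runs over finitely many fixed words with $[y]=u$. Pass to the quotient $V_j\otimes W_j$ and sum over $f$. By (9),
$$\|R_j\rho_j(u)R_j^{-1}\|^2\,b_j\lesssim E^2\,\|v^nuv^{-n}\| .$$
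We first take $u=1$, and then sum over $u\in Y$ using (9) again. This gives, for every $j$,
$$b_j\lesssim E^2\qquad\text{and}\qquad\kappa_j^2\,b_j\lesssim E^2\kappa .\tag{10}$$

**A word in which both things happen.** Because $Y$ spans the matrix algebra, for each $n$ there are $u,u'\in Y$ with
$$|\operatorname{tr}(v^nuv^{-n}u')|\gtrsim\|v^nuv^{-n}\|\gtrsim\kappa .$$
Fix, once and for all, a word in $wO^*w$ representing each element of $Y$. Let $y$ and $y'$ be the words for $u$ and $u'$, and put
$$x=p\,y\,q\,p\,q\,y' .$$
Then $|x|=4n|v|+O(1)$, and $[x]=v^nuv^{-n}u'$ has spectral radius $\gtrsim\kappa$.

Consider the linear map $\Phi(X)=\sum_{z\mapsto x}T_zXT_z^*$, and let $r(\Phi)$ be its spectral radius. We have $N(x^k)=\operatorname{tr}\Phi^k(I)$. Applying (5) to $x^k$, taking $k$-th roots and letting $k\to\infty$, we find
$$r(\Phi)\gtrsim E^{-4}\kappa .\tag{11}$$

By (7), all the operators $T_z$ with $z\mapsto x$ lie in $\mathcal B_0$. They are therefore block triangular with respect to the chain of Lemma 2. Hence $\Phi$ is block triangular too, and each of its nonzero diagonal blocks has the form $\sum_zT_z^{(i)}\otimes\overline{T_z^{(j)}}$. By (11) there is at least one such block, and the Cauchy–Schwarz inequality gives
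$$r(\Phi)\le\max_j\sum_{z\mapsto x}\|T_z^{(j)}\|^2 .$$

Split $z$ into six pieces according to the definition of $x$. The first tensor factor of $T_z^{(j)}$ is $R_j\rho_j(u)R_j^{-1}\rho_j(u')$, whose norm is $\lesssim\kappa_j$. The second tensor factor is a product of two matrices $M_{\cdot,j}$, two matrices $M'_{\cdot,j}$, and two matrices from a fixed finite set. By submultiplicativity, the last sum is $\lesssim\kappa_j^2b_j^2$. So for each $n$ there is an index $j$ with
$$\kappa\lesssim E^4\kappa_j^2\,b_j^2 .\tag{12}$$

**Elimination of $b_j$.** For this index, (12) and the first bound in (10) give $\kappa\lesssim E^8\kappa_j^2$. Multiplying (12) by $\kappa_j^2$ and using the second bound in (10) gives $\kappa\kappa_j^2\lesssim E^4(\kappa_j^2b_j)^2\lesssim E^8\kappa^2$. Together these say that
$$|2\log\kappa_j-\log\kappa|\le8\varepsilon n|v|+O(1).$$
Some index $j$ occurs for infinitely many $n$. Dividing by $n$ and passing to the limit along those values, we obtain
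$$\min_j\left|\,2\operatorname{sp}_{\rho_j}(v)-\operatorname{sp}(v)\,\right|\le8\varepsilon|v| .$$
The left side does not depend on $\varepsilon$. Letting $\varepsilon$ decrease to $d(P,Q)$ proves Theorem 1. □

The length of $w$ and all the implied constants depend on the model, but they disappear in the limit $n\to\infty$. This is why (3) does not involve the dimension.

## 4 On the Expressiveness of Quadratic Models

We now need a group that preserves a cone but has no representation with half its spread. The usual cone-preserving action $X\mapsto gXg^*$ on real or complex Hermitian matrices will not do, because $g$ itself has half the spread of this action. Its octonionic counterpart has no such square root. This is a Lie-theoretic form of the theorem of Albert (1934) that the exceptional Jordan algebra has no matrix representation.

**Theorem 2** *There is a stationary, one-dependent process $P$ over a finite alphabet that gives every word positive probability and has the following properties.*

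(i) *It has a 27-dimensional OOM with rational entries. The operators of this OOM preserve a self-dual cone that is defined by a linear matrix inequality, contains the initial state in its interior, and on which the evaluation functional is nonnegative.*

(ii) *Every function $Q$ computed by a quadratic model, and in particular by a finite-dimensional HMM, NOOM or HQMM, satisfies*
$$d(P,Q)\ \ge\ \log\frac{1+\sqrt5}{2}\ >\ \log1.6 .$$

We first recall some standard facts; see Faraut and Korányi (1994) and Springer and Veldkamp (2000, Chapter 7). Let $\mathbb A$ be the 27-dimensional real space of Hermitian $3\times3$ matrices over the octonions, with coordinates taken in the standard octonion basis. It is a Euclidean Jordan algebra under $X\circ X'=(XX'+X'X)/2$, and its cubic determinant has integer coefficients.

- The cone $\Omega$ of squares is closed, convex, pointed and self-dual. It consists of those $X$ for which the symmetric operator $X'\mapsto X\circ X'$ is positive semidefinite. Its interior is the component of the identity matrix $I_3$ in $\{\det\ne0\}$.

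- The linear maps that preserve $\det$ form a connected, simply connected, absolutely almost simple algebraic group $G$ of type $E_6$ over $\mathbb Q$. The space $\mathbb A\otimes\mathbb C$ is one of its two 27-dimensional irreducible representations.

- The group $\mathrm{SL}_3$ embeds in $G$ through $X\mapsto gXg^{\mathsf T}$. In particular, the real rank of $G$ is at least two.

Proof of Theorem 2: Let $\Lambda=G(\mathbb Z)$. By the facts in Appendix A, $\Lambda$ is finitely generated and its finite-index subgroups are Zariski dense in $G$, so $\Lambda$ is strongly irreducible. Also $G(\mathbb R)$ is connected, and so it preserves $\Omega$.

Put $e=I_3$ and $\sigma=\frac13\operatorname{tr}$. Let $F$ be the group of signed permutation matrices in $\mathrm{SL}_3(\mathbb Z)$, acting on $\mathbb A$. Averaging over its diagonal elements removes the off-diagonal entries of a matrix in $\mathbb A$, and averaging over cyclic permutations equalizes the diagonal entries. Hence the average of $F$ is $e\sigma$.

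Let $v\in\Lambda$ be the map $X\mapsto gXg^{\mathsf T}$, where
$$g=\begin{bmatrix}2&1&0\\1&1&0\\0&0&1\end{bmatrix}.$$
Apply Lemma 1 with a generating set that contains $v$. The number $\lambda$ is rational, so the resulting process has all the stated properties up to and including (i).

For (ii), write $g=\exp(th)$, where $t=\log\frac{3+\sqrt5}2$ and $h$ is real symmetric with eigenvalues $1,0,-1$. Then $v=\exp(tH)$, where $H$ is the map $X\mapsto hX+Xh$. The eigenvalues of $H$ on $\mathbb A$ are $0,\pm1,\pm2$, and therefore
$$\operatorname{sp}(v)=4t .$$

We may assume $d(P,Q)<\infty$. Let $\rho$ be given by Theorem 1. By superrigidity (Theorem 4 in Appendix A), $\rho$ agrees on a finite-index subgroup with a morphism $G(\mathbb C)\to\mathrm{PGL}_r(\mathbb C)$. This morphism lifts to a linear representation because $G$ is simply connected. Some power of $v$ lies in the finite-index subgroup. Hence $\operatorname{sp}_\rho(v)$ equals $t$ times the difference between the largest and the smallest eigenvalue of $H$ in that representation.

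If the representation is trivial, the difference is $0$. Otherwise it is at least $4$, by Lemma 3 in Appendix B. That lemma applies because $h$ has integer eigenvalues, so that $H$ is the derivative of a cocharacter $\mathbb C^\times\to\mathrm{SL}_3(\mathbb C)\to G(\mathbb C)$. In both cases
$$|2\operatorname{sp}_\rho(v)-\operatorname{sp}(v)|\ge4t .$$
Since $|v|=1$, inequality (3) yields $d(P,Q)\ge t/2=\log\frac{1+\sqrt5}2$. □

The theorem also limits quadratic models used as predictors.

**Corollary 1** *For the process $P$ of Theorem 2 there is a $\delta>0$ with the following property. If a strictly positive process $Q$ is generated by a quadratic model of any finite dimension, then $|Q(a\mid x)-P(a\mid x)|\ge\delta$ for infinitely many pairs $(a,x)$.*

Proof: By (2) and the invertibility of the generators, all the numbers $P(a\mid x)$ are at least some $p_0>0$. By Theorem 2 and Subsection 2.2, the ratio $Q(a\mid x)/P(a\mid x)$ lies outside $[5/8,8/5]$ for infinitely many pairs. Take $\delta=3p_0/8$. □

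Two comments are in order.

- Putting $v^k$ into the alphabet in place of $v$ multiplies the lower bound by $k$. Among 27-dimensional OOMs, the distance to the class of quadratic models is therefore unbounded.

- The two-sided, worst-case form of (1) is essential. By (2) there is a $K\ge1$ with $P(xy)\le KP(x)P(y)$. The HMM that concatenates independent $P$-distributed blocks of length $k$ thus satisfies $P(x)\le K^{|x|/k}Q(x)$ for all $x$, and its Kullback–Leibler rate tends to zero as $k$ grows. Theorem 2 says that any model with so little underestimation must overestimate some rare sequences by an exponential factor.

## 5 On the Compactness of NOOMs

Zhao and Jaeger (2010) conjectured that a NOOM, when one exists, is usually smaller than the corresponding OOM. The next theorem does not concern typical models. It shows that in the worst case the NOOM is exponentially larger, and that this remains true if hidden outputs, classical memory and a fixed error per symbol are all allowed.

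**Theorem 3** *For every $n\ge2$ there is a stationary, one-dependent process $P_n$, over a finite alphabet depending on $n$, with an OOM of dimension $n+1$, such that:*

(i) *$P_n$ is generated exactly by a complex NOOM of dimension $2^{\lfloor n/2\rfloor}$ started in a mixed state;*

(ii) *every quadratic model with $d(P_n,Q)\le0.44$ has width at least $2^{\lfloor n/2\rfloor}$.*

Proof: Let $\mathrm{SO}_0(n,1)$ be the identity component of the group of the form $\xi_0^2-\xi_1^2-\dots-\xi_n^2$. Let $\Lambda$ consist of its elements with entries in $\mathbb Z[\sqrt2]$. This is an arithmetic group over $\mathbb Q(\sqrt2)$. By Appendix A it is finitely generated, and its finite-index subgroups are Zariski dense in the special orthogonal group, so it is strongly irreducible.

The group $\Lambda$ preserves the forward light cone. Take $e=(1,0,\dots,0)^{\mathsf T}$ and $\sigma=e^{\mathsf T}$, and let $F$ consist of the matrices $\operatorname{diag}(1,\pm1,\dots,\pm1)$ of determinant one. The average of $F$ is $e\sigma$. Define $P_n$ by Lemma 1, with a generating set that contains
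$$v=\begin{bmatrix}3&2\sqrt2\\2\sqrt2&3\end{bmatrix}\oplus I_{n-1}=\exp(tH),\qquad t=\log(3+2\sqrt2).$$
Here $H$ has eigenvalues $1,-1,0,\dots,0$, so $\operatorname{sp}(v)=2t$. The Galois conjugate of $v$ is $\exp(-tH)$.

(i) Let $D=2^{\lfloor n/2\rfloor}$. Choose traceless, pairwise anticommuting Hermitian involutions $\gamma_1,\dots,\gamma_n$ on $\mathbb C^D$, and put $X(\xi)=\xi_0I+\sum_i\xi_i\gamma_i$. For a unit vector $\nu\in\mathbb R^n$, the Hermitian matrix $S=\exp(\frac s2\sum_i\nu_i\gamma_i)$ satisfies $SX(\xi)S=X(\beta\xi)$, where $\beta$ is the boost of rapidity $s$ in direction $\nu$.

Boosts are symmetric matrices and generate $\mathrm{SO}_0(n,1)$. So for each $a\in O$ there is a matrix $S_a$ with
$$S_aX(\xi)S_a^*=X(a\xi),\qquad S_a^*X(\xi)S_a=X(a^{\mathsf T}\xi).$$
Put $\varphi_a=\lambda^{-1/2}S_a$. Since $\sum_aa=\lambda e\sigma$ and $X(e)=I$, we have $\sum_a\varphi_a^*\varphi_a=I$. With the initial state $I/D$, the probability of $x$ is
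$$D^{-1}\operatorname{tr}(\varphi_x\varphi_x^*)=\lambda^{-|x|}\sigma[x]e=P_n(x).$$

(ii) We have $8\cdot0.44=3.52<2t$. Theorem 1 therefore gives a projective representation $\rho$, of dimension $r$ at most the width, with
$$0<\operatorname{sp}_\rho(v)<2t .\tag{13}$$
In particular $r\ge2$, which settles the cases $n=2$ and $n=3$.

For $n\ge4$ the spin group of our form over $\mathbb Q(\sqrt2)$ is simply connected and absolutely almost simple, and it has rank one at each of the two real places. The preimage of $\Lambda_0$ in its group of rational points is arithmetic and maps onto a finite-index subgroup of $\Lambda_0$. Apply Theorem 4 to the pullback of $\rho$. On a finite-index subgroup, the pullback is induced by an $r$-dimensional linear representation of $\mathrm{Spin}_{n+1}(\mathbb C)\times\mathrm{Spin}_{n+1}(\mathbb C)$.

Some power $v^k$ lifts to this subgroup. The lift corresponds to $(\exp(ktH),\exp(-ktH))$ up to a central element of finite order, which does not affect the moduli of eigenvalues.

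An irreducible representation of $\mathrm{Spin}_{n+1}(\mathbb C)$ has a highest weight $(l_1,l_2,\dots)$ with $l_1\ge|l_i|$ for all $i$, whose entries are all integers or all halves of odd integers. The extreme eigenvalues of $H$ in it are $\pm l_1$. The value $l_1=\frac12$ occurs only for the spin or half-spin representations, which have dimension $2^{\lfloor n/2\rfloor}$.

Each irreducible constituent of our representation is a tensor product of two such representations, with first entries $l_1$ and $l_1'$. Thus $\operatorname{sp}_\rho(v)=2t\max(l_1+l_1')$, where the maximum runs over the constituents. By (13) this maximum is $\frac12$. Some constituent is therefore a spin or half-spin representation of one factor, and $r\ge2^{\lfloor n/2\rfloor}$. □

HMMs have width one. The case $n=2$ thus gives a process generated by a two-dimensional NOOM, started in a mixed state, at distance greater than $0.44$ from every finite HMM. Together with Theorem 2, this shows that both inclusions in
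$$\text{HMMs}\subset\text{HQMMs}\subset\text{OOMs}$$
are strict in a strong sense: in each case the larger class contains a process that is not a limit, in the distance (1), of finite models from the smaller class.

## 6 Conclusion

Computing probabilities as sums of squares removes the negative probability problem, but it gives up some expressiveness that no increase in finite dimension restores. When observations can cancel one another, an accurate quadratic model has to carry a group representation with about half the spread of the OOM. For the Lorentz processes of Section 5 that representation is exponentially large. For the octonionic process of Section 4 it does not exist, and the worst-case error per symbol stays above a fixed constant.

Three questions remain open.

- What is the least dimension of an OOM at positive distance from all quadratic models? Exact separations exist in dimension three (Fanizza et al., 2022), whereas our example has dimension 27.

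- Which OOMs are limits of quadratic models in the distance (1)? Theorem 1 gives a necessary condition for group processes. We do not know a matching sufficient condition, even for free groups.

- Is there a natural class of finite-dimensional models, valid by construction, that approximates every OOM in this distance? By Theorem 2 it would need a source of positivity other than sums of squares.

## A The Superrigidity Theorem

Let $G$ be a connected semisimple linear algebraic group over a number field $K$ with ring of integers $\mathcal O_K$. A subgroup of $G(K)$ is *arithmetic* if it is commensurable with $G(\mathcal O_K)$. We use the following standard facts (Platonov and Rapinchuk, 1994, Chapters 4 and 7).

- Arithmetic groups are finitely generated.
- They are Zariski dense in $G$ if $G$ has no compact factor at any archimedean place.
- An isogeny defined over $K$ takes arithmetic groups to arithmetic groups. The preimage of an arithmetic group in the group of $K$-points is also arithmetic.
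- The real points of a simply connected semisimple group over $\mathbb R$ form a connected Lie group.

The deep result that we quote is the following; see Margulis (1991, Chapter VIII).

**Theorem 4 (Margulis superrigidity)** *Let $G$ be connected, simply connected and absolutely almost simple over a number field $K$. Suppose that the sum of its ranks over the archimedean completions of $K$ is at least two. Let $\Gamma\subset G(K)$ be arithmetic, and embed it diagonally in*
$$\widetilde G=\prod_{\iota:K\to\mathbb C}G^\iota(\mathbb C).$$
*Then every homomorphism from $\Gamma$ to a complex linear algebraic group $L$ agrees, on a finite-index subgroup of $\Gamma$, with a morphism of algebraic groups $\widetilde G\to L$.*

## B The Weights of $E_6$

**Lemma 3** *Let $G$ be the simply connected complex group of type $E_6$, and let $H$ be the derivative of a cocharacter of $G$. Suppose that the largest eigenvalue of $H$ in one of the 27-dimensional irreducible representations is $2$. Then in every nontrivial representation of $G$, the element $H$ has an eigenvalue $\ge2$ and an eigenvalue $\le-2$.*

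Proof: Choose a maximal torus containing the cocharacter, and choose simple roots $\alpha_1,\dots,\alpha_6$ so that the integers $h_j=\alpha_j(H)$ are nonnegative. They are not all zero. Let $\omega_1,\dots,\omega_6$ be the fundamental weights. These are characters of the torus because $G$ is simply connected, so the numbers $n_i=\omega_i(H)$ are integers. In the numbering of Bourbaki (1968), the inverse Cartan matrix gives
$$\begin{bmatrix}n_1\\n_2\\n_3\\n_4\\n_5\\n_6\end{bmatrix}=\frac13\begin{bmatrix}4&3&5&6&4&2\\3&6&6&9&6&3\\5&6&10&12&8&4\\6&9&12&18&12&6\\4&6&8&12&10&5\\2&3&4&6&5&4\end{bmatrix}\begin{bmatrix}h_1\\h_2\\h_3\\h_4\\h_5\\h_6\end{bmatrix}.$$
Every entry of the inverse Cartan matrix is at least $2/3$, so every $n_i$ is at least $1$.

Suppose that some $n_i$ equals $1$. Then $\sum_jh_j=1$, and $(n_1,\dots,n_6)$ is a column of the inverse Cartan matrix. The only integral columns are $(1,2,2,3,2,1)$ and $(2,3,4,6,4,2)$, so it must be the first of these, and $n_1=n_6=1$. But the 27-dimensional representations have highest weights $\omega_1$ and $\omega_6$. The hypothesis therefore says that $n_1=2$ or $n_6=2$, a contradiction. Hence $n_i\ge2$ for all $i$.

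A nontrivial representation has a nonzero dominant weight $\sum_ik_i\omega_i$, with nonnegative integers $k_i$. The value of this weight on $H$ is $\sum_ik_in_i\ge2$. The same argument applied to the dual representation gives an eigenvalue $\le-2$. □
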